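# A Short Proof of the Bartelt–Li Formulas for Best Uniform Approximation from a Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $G$ be the subspace of the real space $C_0(T)$ spanned by a nonzero function $g_1$ for which $\{g_1\neq0\}$ is compact. Bartelt and Li determined the uniform Hausdorff strong unicity constant and the Lipschitz constant of the metric projection onto $G$. This note gives an elementary, self-contained proof of their formulas. In the Haar case, the upper bound for the Lipschitz constant follows by adding the values of one identity at two points, with no Gâteaux derivatives or local Lipschitz constants. A single explicit construction gives the lower bound in both the Haar and the non-Haar case.

**Keywords**—Best uniform approximation, Metric projection, Strong uniqueness, Sharp Lipschitz constant.

## 1. INTRODUCTION

When a function is minimized over a subset of a normed space, two quantitative questions arise. One asks how close a nearly optimal point must be to the set of minimizers. The other asks how far that set can move when the data change. A linear bound of the first kind is called a weak sharp minimum [1], or, in approximation theory, strong uniqueness [2]. A linear bound of the second kind is a Lipschitz condition. This note concerns the best constants in both bounds for uniform approximation.

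Let $T$ be a locally compact Hausdorff space, and let $C_0(T)$ be the space of real continuous functions on $T$ vanishing at infinity, with the supremum norm. For a finite-dimensional subspace $G$, write
$$d(f):=\operatorname{dist}(f,G),\qquad P_G(f):=\{p\in G:\|f-p\|=d(f)\}.$$
The set $P_G(f)$ is nonempty, compact and convex. The uniform Hausdorff strong unicity constant and the Lipschitz constant of $P_G$ are
$$\Gamma:=\inf\left\{\frac{\|f-p\|-d(f)}{\operatorname{dist}(p,P_G(f))}: f\in C_0(T),\ p\in G\setminus P_G(f)\right\},\tag{1}$$
$$\Lambda:=\sup\left\{\frac{\mathrm H(P_G(f),P_G(h))}{\|f-h\|}: f,h\in C_0(T),\ f\ne h\right\},\tag{2}$$
where $\mathrm H$ is the Hausdorff distance.

For compact $T$, Berdyshev [3] characterized the finite-dimensional subspaces whose metric projection is uniformly continuous. Li [4] showed that each of the conditions $\Gamma>0$ and $\Lambda<\infty$ holds exactly when $\{p\neq0\}$ is compact for every $p\in G$. Bartelt and Li [5] then found both constants in dimension one. Their hypothesis is in force throughout this note.

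**ASSUMPTION 1.** *$G=\operatorname{span}\{g_1\}$, where $0\ne g_1\in C_0(T)$ and $S:=\{x\in T:g_1(x)\neq0\}$ is compact.*

Thus $G$ is a Haar space exactly when $S=T$. Put
$$m:=\min_{x\in S}\frac{|g_1(x)|}{\|g_1\|}>0,\qquad \mu:=\inf_{x,y\in T,\ x\ne y}\frac{|g_1(x)|+|g_1(y)|}{\|g_1\|}.$$
The result of [5, Theorems 3, 6 and 11] is
$$\Gamma=m,\qquad \Lambda=\begin{cases}2/m,&\text{if }S\ne T,\\ 2/\mu,&\text{if }S=T\text{ and }T\text{ has at least two points},\\ 1,&\text{if }T\text{ is a single point}.\end{cases}\tag{3}$$

The difficult case in [5] is $\Lambda=2/\mu$. Its proof combines three outside results: Kolushov's formula for the Gâteaux derivative of $P_G$ [6], the Bartelt–Swetits description of local Lipschitz constants [7], and a theorem of Li that passes from local to global constants [8]. Sharpness in (3) is obtained there from three separate constructions. I know of no other proof of (3). In related work, Chesnokova [9] computes the linearity coefficient of $P_G$ for one-dimensional Haar spaces and deduces an estimate of $\Lambda$ (I have seen only the abstract). Damelin and Werman [10] study sharp Lipschitz constants for polynomial approximation on finite sets.

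The proof below uses nothing beyond compactness and Urysohn's lemma. Section 2 evaluates $\Gamma$, and Section 3 evaluates $\Lambda$. Both use examples from Section 4, which does not depend on their results. The simplification lies in the two-point argument for Theorem 6 and in the examples. The remaining steps are known and are credited where they occur.

## 2. THE STRONG UNICITY CONSTANT

We begin with a normalization. The sets $\{g_1>0\}$ and $\{g_1<0\}$ are open and partition the compact set $S$, so they are also compact, and hence closed. Reversing the sign of every function on $\{g_1<0\}$ is therefore a linear isometry of $C_0(T)$ onto itself, and it preserves (1) and (2). So in all proofs we may assume that $G$ is spanned by
$$g:=|g_1|/\|g_1\|.$$
Then $m\le g\le1$ on $S$, both bounds are attained, and $g=0$ off $S$. The indicator function $\chi$ of the open compact set $S$ belongs to $C_0(T)$.

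The following lemma is an elementary form of Kolmogorov's criterion; compare [5, Lemma 2].

**LEMMA 2.** *Let $bg\in P_G(h)$ and $v:=h-bg$. Suppose that $b=\max\{c:cg\in P_G(h)\}$, or that $S=T$. Then $v(x)=-\|v\|$ for some $x\in S$.*

PROOF. If not, compactness of $S$ lets us choose $s$ with $0<s<\|v\|+\min_S v$. Then
$$-\|v\|<v-sg<\|v\|\quad\text{on }S,\qquad v-sg=v\quad\text{off }S.$$
Hence $(b+s)g\in P_G(h)$, so $b$ is not maximal. If $S=T$, compactness even gives $\|v-sg\|<\|v\|=d(h)$, which is impossible. ∎

The lower bound for $\Gamma$ now follows as in [5].

**THEOREM 3.** *Under Assumption 1, $\Gamma=m$.*

PROOF. Let $ag\notin P_G(h)$. Changing the signs of $h$ and $a$ if necessary, we may assume that $a>b:=\max\{c:cg\in P_G(h)\}$. At the point $x$ given by Lemma 2,
$$\|h-ag\|\ge(ag-h)(x)=d(h)+(a-b)g(x)\ge d(h)+m\operatorname{dist}(ag,P_G(h)).\tag{4}$$
Thus $\Gamma\ge m$. Proposition 8 shows that the quotient in (1) takes the value $m$. ∎

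The same argument gives the version for segments in [5, Corollary 5].

**COROLLARY 4.** *Under Assumption 1, the constant $\Gamma$ still equals $m$ if $G$ is replaced by a nondegenerate closed segment contained in $G$.*

PROOF. Write the segment as $\{cg:A\le c\le B\}$ with $A<B$. In the proof of (4) we now have $b<a\le B$, so the proof of Lemma 2 applies with $s\le B-b$. Hence $\Gamma\ge m$.

If $f$ is the function of Proposition 8, then $Ag+\frac12(B-A)f$ has $Bg$ as its only best approximation from the line, and hence from the segment. Its quotient in (1) at $p=Ag$ is $m$. ∎

## 3. THE LIPSCHITZ CONSTANT

The inequality $\Lambda\le2/\Gamma$ is due to Cheney [11] for Haar spaces and to Park [12] in general. Its short proof is included in the next theorem. The lower bounds in this section both come from Proposition 9, which gives
$$\Lambda\ge\frac{2}{g(x)+g(y)}\qquad\text{for all }x\in S,\ y\in T\setminus\{x\}.\tag{5}$$

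**THEOREM 5.** *Under Assumption 1, if $g_1$ has a zero, then $\Lambda=2/m=2/\Gamma$.*

PROOF. For $p\in P_G(f)$, Theorem 3 and the triangle inequality give
$$m\operatorname{dist}(p,P_G(h))\le\|h-p\|-d(h)\le\|f-h\|+d(f)-d(h)\le2\|f-h\|.$$
The same holds with $f$ and $h$ interchanged, so $\Lambda\le2/m$. For the reverse inequality, use (5) with $g(x)=m$ and $g(y)=0$. ∎

(The statement of [5, Theorem 6] prints $2\|g_1\|/\Gamma$ in place of $2/\Gamma$. The two agree when $\|g_1\|=1$, and the proof there concerns $2/\Gamma$.)

In the Haar case, one can compare the errors of two arbitrary functions directly. The point is that a function attaining its norm with positive sign has a nonnegative sum over *every* pair of points that includes a point where it does so.

**THEOREM 6.** *Under Assumption 1, suppose that $g_1$ has no zero. If $T$ is a single point, then $\Lambda=1$. Otherwise $\Lambda=2/\mu\le1/\Gamma$.*

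PROOF. If $T$ is a single point, then $P_G$ is the identity. Otherwise, let $ag\in P_G(f)$ and $bg\in P_G(h)$. By symmetry, assume that $a\ge b$. Put $u:=f-ag$ and $v:=h-bg$.

By Lemma 2, applied to $-f$ and to $h$, there is a point where $u=\|u\|$ and a point where $v=-\|v\|$. Let $\{x,y\}$ be a two-element subset of $T$ containing both of them; if they coincide, add any other point. Then
$$u(x)+u(y)\ge0\ge v(x)+v(y).$$
Adding the values of the identity $(a-b)g=(f-h)-u+v$ at $x$ and $y$ gives
$$(a-b)\bigl(g(x)+g(y)\bigr)\le(f-h)(x)+(f-h)(y)\le2\|f-h\|.$$
Since $x\ne y$, it follows that $\|ag-bg\|=a-b\le(2/\mu)\|f-h\|$. Thus $\Lambda\le2/\mu$.

Taking the supremum in (5) gives $\Lambda\ge2/\mu$. Finally, $\mu\ge2m=2\Gamma$. ∎

**COROLLARY 7** ([5, Corollary 12]). *If $T$ is compact with no isolated points and $g_1$ has no zero, then $\Lambda=1/\Gamma$.*

PROOF. A minimum point $x$ of $g$ is not isolated, so there are points $y\ne x$ with $g(y)$ arbitrarily close to $m$. Hence $\mu=2m$. ∎

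## 4. CONSTRUCTION OF EXTREMAL FUNCTIONS

We keep the normalization of Section 2. For $\Gamma$, a multiple of $\chi$ is already extremal.

**PROPOSITION 8.** *For $f:=(1+m)\chi$ we have $P_G(f)=\{2g\}$, and the quotient in (1) at $p=0$ equals $m$.*

PROOF. The function $f-2g$ has norm $1-m$. It equals $1-m$ where $g=m$, and $-(1-m)$ where $g=1$. Decreasing the coefficient $2$ raises the first value, and increasing it lowers the second. Hence $P_G(f)=\{2g\}$ and $d(f)=1-m$. The quotient is $\bigl((1+m)-(1-m)\bigr)/2=m$. ∎

For $\Lambda$ we use truncation, a device also used in [5, Section 4]. With the levels chosen below, it does not matter whether $g(y)$ vanishes, so one construction serves for both Theorems 5 and 6.

**PROPOSITION 9.** *Let $x\in S$, $y\in T\setminus\{x\}$ and $\delta:=\frac12(g(x)+g(y))$. There are $f,h\in C_0(T)$ such that*
$$\|f-h\|=\delta,\qquad g\in P_G(f),\qquad P_G(h)\subset\{cg:c\le0\}.$$
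*In particular, $\mathrm H(P_G(f),P_G(h))\ge1$, and (5) holds.*

PROOF. By Urysohn's lemma, choose $\phi\in C_0(T)$ with $\|\phi\|=1$, $\phi(x)=-1$ and $\phi(y)=1$. The interval
$$J:=[\,g(x)-1,\ g(y)+1\,]$$
contains $[0,1]$ and has midpoint $\delta$. Write $J=[\delta-r,\delta+r]$, where $r>0$. Let $\tau$ send each real number to the nearest point of $J$, and define
$$f:=\tau\circ(g+\phi),\qquad h:=\min\{f-\delta\chi,\ r\}.$$
Both functions belong to $C_0(T)$, because $\tau$ and $\min\{\cdot,r\}$ are continuous and fix $0$.

Since $\tau$ is nonexpansive and fixes every value of $g$, we have $\|f-g\|\le1$. Also $f(x)=g(x)-1$ and $f(y)=g(y)+1$. Hence $(f-cg)(x)\le-1$ for $c\ge1$, and $(f-cg)(y)\ge1$ for $c\le1$. Therefore $g\in P_G(f)$.

Since $f$ takes its values in $J$, we have $|f-\delta|\le r$, and so
$$-r\le f-\delta\le h\le\min\{f,r\}.$$
Moreover $h(x)=f(x)-\delta=-r$, because $\chi(x)=1$. Thus $\|f-h\|=\delta$ and $\|h\|=r$. For $c>0$,
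$$\|h-cg\|\ge r+cg(x)>\|h\|,$$
so $cg\notin P_G(h)$. ∎

This completes the proof of (3).

## REFERENCES

1. J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* **31**, 1340–1359 (1993).
2. A. Kroó and A. Pinkus, Strong uniqueness, arXiv:1001.3070 (2010).
3. V.I. Berdyshev, Metric projection onto finite-dimensional subspaces of C and L, *Math. Notes* **18**, 871–879 (1975).
4. W. Li, Lipschitz continuous metric selections in $C_0(T)$, *SIAM J. Math. Anal.* **21**, 205–220 (1990).
5. M. Bartelt and W. Li, Error estimates and Lipschitz constants for best approximation in continuous function spaces, *Computers Math. Applic.* **30** (3–6), 255–268 (1995).
6. A.V. Kolushov, Differentiability of the best approximation operator, *Math. Notes* **29**, 295–306 (1981).
7. M.W. Bartelt and J.J. Swetits, Characterizations of the local Lipschitz constant, *J. Approx. Theory* **77**, 249–265 (1994).
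8. W. Li, Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs, *SIAM J. Control Optim.* **32**, 140–153 (1994).
9. K.V. Chesnokova, The linearity coefficient of metric projections onto one-dimensional Chebyshev subspaces of the space $C$, *Math. Notes* **96**, 556–562 (2014).
10. S.B. Damelin and M. Werman, Sharp Lipschitz constants for discrete minimax approximation: Mesh extremals and sampled data, arXiv:2204.07949.
11. E.W. Cheney, *Introduction to Approximation Theory*, 2nd edition, Chelsea, New York, (1982).
12. S.-H. Park, Uniform Hausdorff strong uniqueness, *J. Approx. Theory* **58**, 78–89 (1989).
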